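\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\def\bC{\mathbb C}\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}
\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cF{\mathcal F}
\def\cK{\mathcal K}\def\cL{\mathcal L}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\cS{\mathcal S}\def\cX{\mathcal X}
\def\y{\mathbf y}\def\one{\mathbf 1}\def\HS{\mathrm{HS}}\def\Sine{\mathrm{Sine}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}\renewcommand{\Re}{\operatorname{Re}}

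\begin{document}

\title{On bulk universality of sample covariance matrices from large tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local eigenvalue statistics of a sum of $m$ independent projections onto $k$-fold tensor products of i.i.d.\ unit vectors of $\bC^n$, where $m/n^k\to c\in(0,\infty)$. For every fixed $n\ge2$ and every isotropic, irreducible law of the base vector, we prove that the eigenvalues near any fixed bulk energy converge to the $\Sine_\beta$ process as $k\to\infty$. Here $\beta=1$ if the base vector is real up to a phase in some orthonormal basis, and $\beta=2$ otherwise. The same holds for base vectors with i.i.d.\ centered entries of constant modulus when $n\to\infty$, with no restriction on $k$. Both results follow from a universality theorem for isotropic unit vectors satisfying three fourth-moment inequalities, which do not imply concentration of quadratic forms. The proof shows that the overlaps of the bulk eigenvectors with a fresh sample are asymptotically Gaussian.
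\end{abstract}

\section{Introduction}

For $n\ge2$, let $\y$ be a random unit vector of $\bC^n$ which is \emph{isotropic}, that is, $\bE\,\y\y^*=I/n$. Take i.i.d.\ copies $\y_\alpha^{(l)}$ of $\y$, and put $Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}$ and $N=n^k$. This paper concerns the $N\times N$ matrix
\begin{equation}\label{eq:M}
M=\sum_{\alpha=1}^m Y_\alpha Y_\alpha^*,\qquad N\to\infty,\qquad \frac mN\to c\in(0,\infty).
\end{equation}

When $k=1$ and the coordinates are i.i.d., $M$ is the classical sample covariance matrix. Its empirical spectral distribution (ESD) converges to the Mar\v cenko--Pastur law \cite{MP}, whose absolutely continuous part has density
\[
\rho(E)=\frac{\sqrt{(\lambda_+-E)(E-\lambda_-)}}{2\pi E},\qquad \lambda_-<E<\lambda_+,\qquad \lambda_\pm=(1\pm\sqrt c)^2 .
\]
In this case much more is known. On the scale $1/N$ of individual eigenvalues, the bulk statistics are those of the Gaussian ensembles \cite{ESYY,TV,PY}.

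For $k\ge2$, the matrix $M/m$ is a mixture of random product states of $k$ quantum systems. It was introduced by Ambainis, Harrow and Hastings \cite{AHH}, who asked how much of random matrix theory survives the tensor structure. They found the limits of the ESD and of the largest eigenvalue for fixed $k$. The ESD was then determined for $k=o(n)$ by Lytova \cite{Lyt} and studied for $k/n$ convergent by Collins, Yao and Yuan \cite{CYY}. Yuan \cite{Yuan} obtained the Mar\v cenko--Pastur law for entries of unit modulus and arbitrary $n,k\to\infty$. He pointed out that the case relevant in practice, where $n$ is fixed and $k\to\infty$, was open. The recent paper \cite{Yuan2} also requires $n\to\infty$. To our knowledge, the local statistics in the bulk have not been determined for any $k\ge2$.

The theory of sample covariance matrices with dependent coordinates rests on the concentration of the quadratic forms $Y_1^*AY_1$. This hypothesis gives the ESD \cite{BZ}, and strong versions of it give local laws \cite{FMPW,MM} and edge universality \cite{CL,MYZ}. It is false when $n$ is fixed. Indeed, for $A=A_1\otimes I$, the form $Y_1^*AY_1$ has the law of $\y^*A_1\y$, whatever $k$ is. The model also has very little randomness: if $\y$ takes finitely many values, then $M$ is determined by $O(N\log N)$ bits.

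We prove that the bulk statistics are nevertheless universal. Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $M$. We say that $M$ \emph{has $\Sine_\beta$ statistics} if, for every fixed $E\in(\lambda_-,\lambda_+)$, the point process
\[
\sum_{j=1}^N\delta_{N\rho(E)(\lambda_j-E)}
\]
converges in distribution to the $\Sine_\beta$ process of unit intensity, and its correlation measures of all orders converge vaguely. The processes $\Sine_1$ and $\Sine_2$ are the bulk limits of the GOE and the GUE.

We call $\y$ \emph{irreducible} if there is no subspace $\{0\}\ne V\ne\bC^n$ such that $\y\in V\cup V^\perp$ almost surely. If such a subspace exists, then $M$ splits into $2^k$ diagonal blocks. We call $\y$ \emph{real} if, in some orthonormal basis, $\y\y^*$ is almost surely a real matrix.

\begin{theorem}\label{Thm-tensor}
Let $M$ be as in \eqref{eq:M}, and assume one of the following.
\begin{enumerate}
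\item[(a)] The dimension $n\ge2$ and the law of $\y$ are fixed, $\y$ is isotropic and irreducible, and $k\to\infty$.
\item[(b)] We have $n\to\infty$, and $k=k(n)\ge1$ is arbitrary. The vector $\y$ is either uniform on the unit sphere of $\bC^n$, or equal to $n^{-1/2}(\xi_1,\ldots,\xi_n)$, where the $\xi_i$ are i.i.d.\ with a fixed centered law on the unit circle.
\end{enumerate}
Then $M$ has $\Sine_\beta$ statistics, with $\beta=1$ if $\y$ is real (for large $n$, in case (b)) and $\beta=2$ otherwise.
\end{theorem}

Case (a) includes products of uniformly random qubits and products of random Pauli eigenstates. The tensor structure enters the proof only through the following conditions on fourth moments.

\begin{assumption}\label{Ass}
The vectors $Y_\alpha$ are i.i.d.\ copies of a unit vector $Y$ in $\bR^N$ $(\beta=1)$ or $\bC^N$ $(\beta=2)$ with $\bE YY^*=I/N$. There is $\delta\in(0,1)$, independent of $N$, such that for all $A\in\bC^{N\times N}$ and all unit vectors $v\in\bC^N$:
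\begin{enumerate}
\item[(A1)] $\Var(Y^*AY)\le(1-\delta)N^{-1}\|A\|_\HS^2$;
\item[(A2)] if $\beta=2$, then $\bE|Y^\top AY|^2\le(1-\delta)N^{-1}\|A\|_\HS^2$;
\item[(A3)] $\bE|v^*Y|^4\le N^{-1-\delta}$.
\end{enumerate}
\end{assumption}

With $\delta=0$, these three inequalities hold for every isotropic unit vector. Condition (A1) excludes a block structure, (A2) excludes a hidden real structure, and (A3) excludes very sparse vectors.

\begin{theorem}\label{Thm-main}
Under Assumption \ref{Ass}, the matrix \eqref{eq:M} has $\Sine_\beta$ statistics.
\end{theorem}

The main step is a theorem on eigenvectors. Let $\gamma$ be a Gaussian vector with covariance $I/N$, real if $\beta=1$ and circular complex if $\beta=2$. Put
\[
\Theta_p=\bE(YY^*)^{\otimes p}-\bE(\gamma\gamma^*)^{\otimes p}.
\]

\begin{theorem}\label{Thm-vector}
Let Assumption \ref{Ass} hold, and fix $E\in(\lambda_-,\lambda_+)$ and $p\ge1$. There is $\epsilon_p>0$ such that the spectral projection $U$ of the matrix \eqref{eq:M} onto $[E-N^{\epsilon_p-1},E+N^{\epsilon_p-1}]$ satisfies, for large $N$,
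\[
\bE\,\big\|N^p\,U^{\otimes p}\Theta_pU^{\otimes p}\big\|_\HS\le N^{-\epsilon_p}.
\]
\end{theorem}

Thus, for a typical $M$ with eigenvectors $u_j$ near $E$ and a fresh sample $Y$, the overlaps $N|u_j^*Y|^2$ have asymptotically the joint moments of the squared moduli of independent standard Gaussians.

The proof has four steps.
\begin{enumerate}
\item We add the columns one at a time and prove a local law at the scale $L/N$, where $L$ is a small power of $N$. Concentration of quadratic forms is replaced by the mixing of the kernel $|x^*(M-z)^{-1}y|^2$ on the sample space, which we propagate from (A1).
\item A martingale computation shows that $Y$ has Gaussian moments on a spectral window of about $L$ eigenvalues.
\item Resampling the last $L$ columns almost orthogonalizes the eigenvectors in a much smaller window. This transfers the Gaussian moments to individual eigenvectors.
\item We replace a single column by $\gamma$ and integrate by parts. By exchangeability, this yields the loop equations, which characterize $\Sine_\beta$ by a theorem of Bourgade and Huang \cite{BH}.
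\end{enumerate}

Several ingredients have precedents. Following the resolvent along characteristics is a standard method, see \cite{vSW}, and a flow that resamples whole columns is used in \cite{MYZ}. The use of Ward's identity to control the unstable mode of a two-resolvent flow is familiar from band matrices \cite{YY}. Step 2 uses the frame potential identity behind Welch's bound \cite{Welch}. For Wigner matrices, the Gaussianity of eigenvectors and their sensitivity to resampling were studied by other methods in \cite{BY} and \cite{BLZ}.

For the base vectors of \cite{Yuan} in fixed dimension, we obtain a complete classification.

\begin{corollary}\label{Coro}
Let $\y=n^{-1/2}(\xi_1,\ldots,\xi_n)$, where the $\xi_i$ are i.i.d., centered and of modulus one. Fix $n\ge2$, and let $k\to\infty$ in \eqref{eq:M}.
\begin{enumerate}
\item[(i)] If $n\ge3$ and $|\bE\xi_1^2|<1$, then $M$ has $\Sine_2$ statistics.
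\item[(ii)] If exactly one of the conditions $n=2$ and $|\bE\xi_1^2|=1$ holds, then $M$ has $\Sine_1$ statistics.
\item[(iii)] If both hold, then all eigenvalues of $M$ are integers.
\end{enumerate}
\end{corollary}

The local law has two further consequences. The second says that the bulk eigenvectors of the separable state $M/m$ have nearly maximal geometric entanglement.

\begin{corollary}\label{Coro2}
In case (a) of Theorem \ref{Thm-tensor}, the ESD of $M$ converges almost surely to the Mar\v cenko--Pastur law. Suppose moreover that $\y$ is uniform on the unit sphere of $\bC^n$, and fix $\epsilon>0$ and a compact interval $\mathcal I\subset(\lambda_-,\lambda_+)$. With probability tending to one, $|x^*u|^2\le N^{-1+\epsilon}$ for all unit product vectors $x$ and all unit eigenvectors $u$ with eigenvalue in $\mathcal I$.
\end{corollary}

We do not treat the spectral edges or sums with unequal weights. Section \ref{sec:res} carries out Steps 1 and 2 and proves the resampling estimate. Section \ref{sec:conv} contains the proofs of the theorems and corollaries.

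\section{Resolvent estimates}\label{sec:res}

Assumption \ref{Ass} is in force until Subsection \ref{sec:tensor}, and $N$ is large. Constants $C$ may depend on all fixed parameters. We write $a\preceq b$ for $a\le C(\log N)^Cb$. For a matrix $A$ we put $\langle A\rangle=N^{-1}\Tr A$, $\Im A=(A-A^*)/2i$ and $A(x,y)=x^*Ay$. The symbol $\bE_t$ denotes expectation given $Y_1,\ldots,Y_{t-1}$.

\subsection{Preliminaries}\label{sec:prel}

\paragraph{Reduction to a finite sample space.}
Fix $p\ge2$ and let $b=10p+50$. Let $\cX$ be a list of $N^b$ independent copies of $Y$, and let $\mu$ be the uniform measure on the list. A sample of size $m$ from $\mu$ repeats no label with probability at least $1-m^2N^{-b}$. Conditionally on this event, it is an i.i.d.\ sample of $Y$. By Chebyshev's inequality, outside an event of probability $pN^{-b/2}$,
\begin{equation}\label{eq:list}
\Big\|\int(xx^*)^{\otimes j}d\mu-\bE(YY^*)^{\otimes j}\Big\|_\HS\le N^{-b/4},\qquad j\le p .
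\end{equation}
Such a list satisfies (A1)--(A3) with $\delta/2$ in place of $\delta$, and $\|N\int xx^*d\mu-I\|\le N^{-10}$. The correlation sums of order $p$ and the norm in Theorem \ref{Thm-vector} are always $O(N^p)$, so all these errors are negligible.

It therefore suffices to treat an arbitrary deterministic sequence of such lists. We assume from now on that $Y$ has law $\mu$, and we rename $\delta/2$ as $\delta$. We write $dx$ for $\mu(dx)$ and $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Kernels on $\cX\times\cX$ act on $L^2(\mu)$. For a matrix $A$ and a resolvent $G$ at $z$, we have
\begin{equation}\label{eq:Ward}
\int|A(x,y)|^2dx=\frac{1+O(N^{-10})}{N}\|Ay\|^2,\qquad \|Gy\|^2=\|G^*y\|^2=\frac{\Im G(y,y)}{\Im z}.
\end{equation}

We use the following operations $\circ$ on kernels:
\[
A^{\rm c}(x,y)=\overline{A(x,y)},\qquad A^\top(x,y)=A(y,x),
\]
and, only when $\beta=2$, also $A^{\rm id}=A$ and $A^*(x,y)=\overline{A(y,x)}$. Scalars are treated as constant kernels. Suppose that $\|Ay\|,\|A^*y\|\le a$ and $\|By\|,\|B^*y\|\le a'$ for all $y\in\cX$. Then \eqref{eq:Ward} and Schur's test show that
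\begin{equation}\label{eq:Schur}
\text{the kernel }NA(x,y)B^\circ(x,y)\text{ has norm at most }2aa'\text{ on every }L^q(\mu).
\end{equation}

\begin{lemma}[Matrix Freedman inequality \cite{Tropp}]\label{lem:Freedman}
Let $d_1,\ldots,d_m$ be martingale differences with values in the $d\times d$ matrices, with $\|d_t\|\le r$. Let $\sigma_t^2$ be the larger of $\|\sum_{\alpha\le t}\bE_\alpha d_\alpha d_\alpha^*\|$ and $\|\sum_{\alpha\le t}\bE_\alpha d_\alpha^*d_\alpha\|$. Then
\[
\bP\Big(\exists t:\ \Big\|\sum_{\alpha\le t}d_\alpha\Big\|\ge s,\ \sigma_t\le\sigma\Big)\le2d\exp\Big(-\frac{s^2/2}{\sigma^2+rs/3}\Big).
\]
\end{lemma}

If $d\le N^C$, we may let $\sigma$ run over dyadic values between $r$ and $2\sqrt m\,r$. This gives $\|\sum_{\alpha\le t}d_\alpha\|\preceq\sigma_t+r$ for all $t$, outside an event whose probability is smaller than every power of $N$.

\paragraph{The flow.}
Fix a compact interval $\mathcal I\subset(\lambda_-,\lambda_+)$ and parameters $0<\epsilon\le\delta/100$ and $0<\nu\le1/10$. Put
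\[
L=N^\epsilon,\qquad\kappa=L^{-1/2+\nu},\qquad\tau=N^{-\delta/10}\le L^{-10}.
\]
Let $\Re z\in\mathcal I$ and $L/N\le\Im z\le1$. Let $g$ be the Stieltjes transform at $z$ of the Mar\v cenko--Pastur law with ratio $m/N$. It lies in a fixed compact subset of the upper half-plane $\bC_+$. With $w=1/(1+g)$, it satisfies $z=-1/g+mw/N$. For $0\le t\le m$, define
\[
z_t=-\frac1g+\frac{tw}N,\qquad\eta_t=\Im z_t,\qquad\ell_t=N\eta_t=N\Im z+(m-t)|w|^2\Im g\ge L.
\]
Then $\sum_t\ell_t^{-1}\le C\log N$, and $\sum_{\alpha\le t}\ell_\alpha^{-a}\le C\ell_t^{1-a}$ for $a>1$. Set
\[
M_t=\sum_{\alpha\le t}Y_\alpha Y_\alpha^*,\qquad G_t=(M_t-z_t)^{-1},\qquad R_t=(M_{t-1}-z_t)^{-1}.
\]
Thus $G_0=gI$ and $G_m=(M-z)^{-1}$. The resolvent identity gives $R_t=G_{t-1}+H_t$ and $G_t=R_t-J_t$, where
\begin{equation}\label{eq:HJ}
H_t=\frac wNG_{t-1}R_t,\qquad J_t=\theta_{Y_t}R_tY_tY_t^*R_t,\qquad\theta_u=\frac1{1+R_t(u,u)}.
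\end{equation}

\paragraph{Clusters.}
Some samples may have large inner products, and we keep track of their effect exactly. Call $x$ and $y$ \emph{neighbours} if $|x^*y|>\tau$. By (A3), the neighbours of any point have measure at most $\tau^6/N$.

Let $\cC_t(x)$ be the set of $\alpha\le t$ such that $x$ is joined to $Y_\alpha$ by a chain of neighbours taken from $Y_1,\ldots,Y_t$. Write $x\sim_ty$ if $y$ is a neighbour of $x$ or of some $Y_\alpha$ with $\alpha\in\cC_t(x)$. This relation is symmetric, and
\begin{equation}\label{eq:depth}
Y_\alpha\sim_{\alpha-1}x,\ \alpha\le t\quad\Longrightarrow\quad\{\alpha\}\cup\cC_{\alpha-1}(Y_\alpha)\subset\cC_t(x).
\end{equation}
Let $\cB_t=\{x:\cC_t(x)\neq\emptyset\}$.

\begin{lemma}\label{lem:cluster}
For every $D$ there is $j_0$ such that, with probability at least $1-N^{-D}$, for all $t\le m$,
\begin{equation}\label{eq:cluster}
\max_x\#\cC_t(x)\le j_0,\qquad\Big\|N\int_{\cB_t}xx^*dx\Big\|\le\tau^5 .
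\end{equation}
\end{lemma}

\begin{proof}
It suffices to take $t=m$. If $\#\cC_m(x)\ge j$, then $x$ and $j$ of the samples form a tree of neighbours. This has probability at most $C_jm^j(\tau^6/N)^j$. Take $j$ large and sum over $x\in\cX$.

Let $T_\alpha$ be the integral of $Nxx^*$ over the neighbours of $Y_\alpha$. These matrices are independent, with $0\le T_\alpha\le\tau^6$ and $\|\bE T_\alpha\|\le2\tau^6/N$. Lemma \ref{lem:Freedman} gives $\|\sum_\alpha T_\alpha\|\preceq\tau^6$.
\end{proof}

Under \eqref{eq:cluster}, we have $\mu(\cB_t)\le\tau^5$ and $\mu\{y:y\sim_tx\}\le C\tau^6/N$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_0(x,y)=g\,x^*y\,\one_{\{|x^*y|>\tau\}},\qquad
\Lambda_t(x,y)=\Lambda_{t-1}(x,y)-\frac{\Lambda_{t-1}(x,Y_t)\Lambda_{t-1}(Y_t,y)}{1+\Lambda_{t-1}(Y_t,Y_t)}.
\end{equation}
The matrix $(\Lambda_0(Y_\alpha,Y_{\alpha'}))_{\alpha,\alpha'\le t}$ equals $gK$ with $K$ Hermitian, so $\|(1+gK)^{-1}\|\le C$. Hence the recursion is well defined, and by Schur complements
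\[
\Lambda_t(x,y)=\Lambda_0(x,y)-\sum_{\alpha,\alpha'\le t}\Lambda_0(x,Y_\alpha)\big[(1+gK)^{-1}\big]_{\alpha\alpha'}\Lambda_0(Y_{\alpha'},y).
\]
The matrix $K$ is block diagonal along the clusters. Therefore $\Lambda_t(x,y)=0$ unless $x\sim_ty$, and $\Lambda_t(y,y)=g$ for $y\notin\cB_t$. Moreover, only the indices in $\cC=\cC_t(x)\cup\cC_t(y)$ matter. Under \eqref{eq:cluster}, removing the threshold and applying Woodbury's formula gives
\[
\Lambda_t(x,y)=x^*\Big(g^{-1}+\sum_{\alpha\in\cC}Y_\alpha Y_\alpha^*\Big)^{-1}y+O(\tau).
\]
In particular,
\begin{equation}\label{eq:Lambda-bd}
|\Lambda_t(x,y)|\le C,\qquad\Im\Lambda_t(y,y)\ge1/C .
\end{equation}

\paragraph{Two-resolvent kernels.}
Let $\cL_t^\circ$ be the kernel $NG_t(x,y)G_t^\circ(x,y)$, and let $\Pi$ be the projection of $L^2(\mu)$ onto the constants.

The kernel $\cQ(x,y)=N|x^*y|^2$ is $N$ times the Gram kernel of the matrices $xx^*$. Hence (A1) says exactly that $\|\Pi^\perp\cQ\Pi^\perp\|\le1-\delta$. In the same way, (A2) says that the kernel $N(x^*y)^2$ has norm at most $1-\delta$. Let $\cQ^\circ=\Pi+\Pi^\perp\cQ\Pi^\perp$ for $\circ\in\{{\rm c},\top\}$, and $\cQ^\circ(x,y)=N(x^*y)^2$ for $\circ\in\{{\rm id},*\}$. Define
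\[
\cK_t^\circ=gg^\circ\cQ^\circ\Big(1-\frac tN\,gg^\circ ww^\circ\cQ^\circ\Big)^{-1}.
\]
Then $\cK_0^\circ=\cL_0^\circ+O(N^{-10})$ and $\cK_t^\circ-\cK_{t-1}^\circ=N^{-1}ww^\circ\cK_t^\circ\cK_{t-1}^\circ$. We have $1-t|gw|^2/N=\eta_t|g|^2/\Im g>0$. We also have $|1-t(gw)^2/N|\ge1/C$, because $gw=1-w$ stays in a compact subset of $\bC_+$. Consequently
\begin{equation}\label{eq:K}
\Big\|\cK_t^\circ-\one_{\{\circ={\rm c}\}}\frac{\Im g}{\eta_t}\Pi\Big\|\le C .
\end{equation}

\subsection{Local law}

Let $\Omega_t$ be the event that \eqref{eq:cluster} holds up to time $t$ and that, for all $\alpha\le t$ and all $\circ$,
\begin{equation}\label{eq:Omega}
\max_{x,y\in\cX}|G_\alpha(x,y)-\Lambda_\alpha(x,y)|\le\kappa,\qquad\|\cL_\alpha^\circ-\cK_\alpha^\circ\|\le\kappa^{2/3}/\eta_\alpha .
\end{equation}

\begin{proposition}\label{Prop-local}
For every $D$, if $j_0$ is large enough, then $\bP(\Omega_m)\ge1-N^{-D}$, uniformly in $z$. On $\Omega_m$, the resolvent $G=(M-z)^{-1}$ satisfies, for all $y\in\cX$,
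\begin{equation}\label{eq:local}
|G(y,y)-g|\le\kappa+C\one_{\cB_m}(y),\qquad\Im G(y,y)\ge1/C,\qquad|\langle G\rangle-g|\le2\kappa .
\end{equation}
\end{proposition}

We first collect the estimates for one step. We omit the index $t$ from $R,H,J,\ell,\eta$, and the index $t-1$ from $\sim$ and $\cB$.

\begin{lemma}\label{lem:step}
On $\Omega_{t-1}$ the following bounds hold, as do their versions with the two arguments of the kernels exchanged.
\begin{enumerate}
\item[(a)] $|R(x,y)|\le C\kappa+C\one_{\{x\sim y\}}$, $\|Ry\|^2\le C/\eta$, $|H(x,y)|\le C/\ell$ and $\|Hy\|^2\le C/(\ell^2\eta)$. Also $|\theta_u|\le C$ and $|w-\theta_u|\le C|G_{t-1}(u,u)-g|+C/\ell$.
\item[(b)] $\int|R(x,y)|^jdx\le C\kappa^{j-2}/\ell$ for $j=2,3,4$, and $\int_\cB|R(x,y)|^2dx\le C\tau^5/\ell$. The same holds for $G_{t-1}$.
\item[(c)] The drift $e_t=H-\bE_tJ$ equals $N^{-1}R\Delta_tR$, where
\[
\Delta_t=N\int(w-\theta_u)uu^*du+O(1/\ell),\qquad\|\Delta_t\|\le C\kappa .
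\]
Hence $|e_t(x,y)|\le C\|\Delta_t\|/\ell$ and $\|e_t(\cdot,y)\|_2\le C\kappa\ell^{-3/2}$.
\item[(d)] The kernel $\cF^\circ(x,y)=\ell R(x,y)R^\circ(x,y)$ has norm at most $C$ on every $L^q(\mu)$. On $L^2(\mu)$,
\[
\|\cF^\circ-\eta\cL_{t-1}^\circ\|\le C/\ell,\qquad\|\cF^\circ-\one_{\{\circ={\rm c}\}}(\Im g)\Pi\|\le C(\eta+\kappa^{2/3}).
\]
\item[(e)] For every $y$ there is a number $v(y)\le C\ell^{-2}$, equal to $|w|^2(\Im g)^2\ell^{-2}$ when $y\notin\cB$, such that
\[
\big\|\bE_t[J(\cdot,y)J^\circ(\cdot,y)]-\one_{\{\circ={\rm c}\}}v(y)\big\|_2\le C(\eta+\kappa^{2/3})\kappa\ell^{-3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $R=(1+wR/N)G_{t-1}$ and $\|R\|/N\le1/\ell$. So (a) follows from \eqref{eq:Ward}, \eqref{eq:Lambda-bd} and \eqref{eq:Omega}. Part (b) follows from (a), \eqref{eq:Ward} and \eqref{eq:cluster}.

For (c), write $H=N^{-1}R(w-w^2G_{t-1}/N)R$. Then use $|w-\theta_u|\le C\kappa+C\one_\cB(u)$ and \eqref{eq:cluster}. Part (d) follows from \eqref{eq:Schur}, \eqref{eq:K} and \eqref{eq:Omega}.

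For (e), note that $J^\circ(x,y)=\theta_{Y_t}^\circ R^\circ(x,Y_t)R^\circ(Y_t,y)$. Therefore
\[
\bE_t[J(\cdot,y)J^\circ(\cdot,y)]=\ell^{-1}\cF^\circ f,\qquad f(u)=\theta_u\theta_u^\circ R(u,y)R^\circ(u,y),
\]
and $\|f\|_2\le C\kappa\ell^{-1/2}$ by (b). Now apply (d). When $\circ={\rm c}$, we have $\int f\le C/\ell$ for all $y$, and $\int f=(|w|^2\Im g+O(\kappa))/\ell$ for $y\notin\cB$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop-local}]
The bounds \eqref{eq:local} follow from the definition of $\Omega_m$ and \eqref{eq:Lambda-bd}. The event $\Omega_0$ is certain.

Below we apply Lemma \ref{lem:Freedman} to polynomially many martingales, with the $\alpha$-th difference multiplied by $\one_{\Omega_{\alpha-1}}$. We work on the event where all the resulting bounds and \eqref{eq:cluster} hold. On this event we assume $\Omega_{t-1}$ and deduce $\Omega_t$.

\medskip\noindent{\bf Step 1: the two-resolvent kernels.}
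Omit the superscript $\circ$ from $\cL,\cK,\cF$. With pointwise products of kernels,
\[
\cL_t-\cL_{t-1}=N\big[(H-J)R^\circ+R(H-J)^\circ+JJ^\circ-HH^\circ\big].
\]
By \eqref{eq:Schur} and Lemma \ref{lem:step}, every term other than $NJJ^\circ$ has a conditional mean of norm at most $C\kappa/(\ell\eta)$. As an operator,
\[
N\bE_t[JJ^\circ]=(\ell\eta)^{-1}\cF\diag(\theta\theta^\circ)\cF .
\]
Schur's test and Lemma \ref{lem:step}(b) give $\|\cF\one_\cB\|\le C\tau^{5/2}$, so we may replace $\theta\theta^\circ$ by $ww^\circ$. Hence
\begin{equation}\label{eq:Ldrift}
\bE_t(\cL_t-\cL_{t-1})=\frac{ww^\circ}N\cL_{t-1}^2+O\Big(\frac\kappa{\ell\eta}\Big).
\end{equation}
The increment of $\cK_t$ satisfies the same equation.

We claim that each of the kernels $V=NJR^\circ$, $NRJ^\circ$, $NJJ^\circ$ satisfies
\begin{equation}\label{eq:V}
\|V\|\le C\kappa^2/\eta,\qquad\|\bE_tVV^*\|+\|\bE_tV^*V\|\le C\kappa^2/(\ell\eta^2).
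\end{equation}
Put $a(x)=R(x,Y_t)$ and $a'(y)=R(Y_t,y)$. Define $W:\bC^N\to L^2(\mu)$ by $(Wv)(x)=\sqrt N\,x^*v$. Then $\|W\|\le2$, and by Lemma \ref{lem:step}(a),
\[
\|\diag(a)W\|^2=\Big\|N\int|a(x)|^2xx^*dx\Big\|\le C\kappa^2+C\tau^6\le C\kappa^2 .
\]
The same holds for $a'$. Up to complex conjugation, the kernel $NR^\circ$ is $WRW^*$ or $WR^*W^*$. Thus $V=NJR^\circ=\theta\diag(a)(NR^\circ)\diag(a')$ satisfies
\[
\|V\|\le C\kappa^2/\eta,\qquad VV^*\le C\kappa^2\eta^{-2}\diag|a|^2,\qquad V^*V\le C\kappa^2\eta^{-2}\diag|a'|^2 .
\]
Averaging over $Y_t$ gives \eqref{eq:V}. The kernel $NRJ^\circ$ is treated in the same way.

The kernel $V=NJJ^\circ=N\ell^{-2}\theta\theta^\circ\cF(\cdot,Y_t)\cF(Y_t,\cdot)$ has rank one. Each of its two factors has squared $L^2$ norm at most $C\kappa^2\ell$. So $\|V\|\le C\kappa^2/\eta$ and $\bE_tVV^*\le C\kappa^2\ell^{-1}\eta^{-2}\cF\cF^*$, and similarly for $V^*V$. This proves the claim.

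By Lemma \ref{lem:Freedman}, the martingale part of $\cL_t$ has norm $\preceq\kappa/\eta_t$. Let $X_\alpha=\cL_\alpha-\cK_\alpha$, so that $\cL^2-\cK^2=\cK X+X\cK+X^2$. If $\circ={\rm c}$ and $\alpha<t$, then by \eqref{eq:Ward} the row and column integrals of $\cL_\alpha$ equal $(\Im g+O(\kappa+\one_{\cB_\alpha}))/\eta_\alpha$. Hence $\|X_\alpha\Pi\|+\|\Pi X_\alpha\|\le C\kappa/\eta_\alpha$. By \eqref{eq:K} and \eqref{eq:Omega}, for every $\circ$,
\[
\|\cL_\alpha^2-\cK_\alpha^2\|\le C\|X_\alpha\|+C\kappa/\eta_\alpha^2,\qquad\alpha<t .
\]
Summing \eqref{eq:Ldrift}, we obtain
\[
\|X_t\|\le(\log N)^C\frac\kappa{\eta_t}+\frac CN\sum_{\alpha<t}\|X_\alpha\|,
\]
and the same at all earlier times. Gronwall's inequality gives $\|X_t\|\preceq\kappa/\eta_t$. This implies the second bound in \eqref{eq:Omega}.

\medskip\noindent{\bf Step 2: separation of the large jumps.}
Let $J'_\alpha(x,y)$ equal $J_\alpha(x,y)$ if $Y_\alpha\not\sim_{\alpha-1}x$ and $Y_\alpha\not\sim_{\alpha-1}y$, and let it be zero otherwise. On $\Omega_{\alpha-1}$,
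\begin{equation}\label{eq:J'}
|J_\alpha|\le C,\qquad|J'_\alpha|\le C\kappa^2,\qquad\bE_\alpha|J_\alpha-J'_\alpha|\le C\tau^6/N
\end{equation}
pointwise. We write
\begin{equation}\label{eq:split}
G_t=\Lambda_0+S_t-\sum_{\alpha\le t}(J_\alpha-J'_\alpha),\qquad S_t=G_0-\Lambda_0+\sum_{\alpha\le t}(H_\alpha-J'_\alpha).
\end{equation}
Put $\cD_t=\sum_{\alpha\le t}e_\alpha$ and $V_t(x,y)=\sum_{\alpha\le t}\bE_\alpha|J_\alpha(x,y)|^2$. Lemma \ref{lem:Freedman} with $d=1$ gives
\begin{equation}\label{eq:S}
|S_t(x,y)-\cD_t(x,y)|\preceq V_t(x,y)^{1/2}+\kappa^2 .
\end{equation}

\medskip\noindent{\bf Step 3: fourth moments.}
We show that for $s<t$ and all $y$,
\begin{equation}\label{eq:psi}
\psi_s(y):=\ell_s\int|G_s(x,y)|^4dx\preceq1/L .
\end{equation}
By (A3), $\bE_\alpha|J_\alpha(x,y)|^2\le C\eta_\alpha^{-2}N^{-1-\delta}$. So the steps with $\eta_\alpha>\kappa$ contribute at most $\kappa^4$ to $V_s$. Let $V'_s$ be the contribution of the other steps. Parts (e) and (c) of Lemma \ref{lem:step} give
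\[
\|V'_s(\cdot,y)\|_2\le C\ell_s^{-1}+C\kappa^{5/3}\ell_s^{-1/2},\qquad|\cD_s(x,y)|\preceq\kappa,\qquad\|\cD_s(\cdot,y)\|_2\le C\kappa\ell_s^{-1/2}.
\]
Since $\kappa^{10/3}\le1/L$, the function $f=|\cD_s(\cdot,y)|+V_s'(\cdot,y)^{1/2}$ satisfies $\ell_s\|f\|_4^4\preceq1/L$.

The points of $\cB_s$ and the neighbours of $y$ contribute at most $C\tau^5$ to $\psi_s(y)$. For every other $x$, \eqref{eq:split} and \eqref{eq:S} give
\[
|G_s(x,y)|\preceq\kappa^2+f(x)+\sum_{\alpha\le s:\ Y_\alpha\sim_{\alpha-1}y}|G_{\alpha-1}(x,Y_\alpha)| .
\]
The sum has at most $j_0$ terms. By \eqref{eq:Ward}, the points where $\kappa^2$ is the largest term contribute $\preceq\kappa^4$ to $\psi_s(y)$. Hence
\[
\psi_s(y)\preceq\frac1L+\sum_{\alpha\le s:\ Y_\alpha\sim_{\alpha-1}y}\psi_{\alpha-1}(Y_\alpha).
\]
By \eqref{eq:depth}, induction on $\#\cC_s(y)\le j_0$ proves \eqref{eq:psi}. The same bound holds with the two arguments exchanged. The Cauchy--Schwarz inequality now gives $V_t(x,y)\preceq1/L$ for all $x,y$, and so
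\begin{equation}\label{eq:S2}
|S_s(x,y)-\cD_s(x,y)|\preceq L^{-1/2},\qquad s\le t .
\end{equation}

\medskip\noindent{\bf Step 4: the drift.}
Fix $q\ge2$ with $N^{b/q}\le L^{\nu/2}$. Let $a_s$ be the $L^q$ norm of $G_s(y,y)-g$ on the complement of $\cB_s$. On that set, $G_s(y,y)-g=S_s(y,y)$. By Lemma \ref{lem:step}(b) and (c) at time $\alpha$,
\[
e_\alpha(y,y)=\ell_\alpha^{-1}\,\cF^\top\big[\one_{\cB_{\alpha-1}^c}(w-\theta)\big](y)+O(\tau^5\ell_\alpha^{-1}+\ell_\alpha^{-2}).
\]
By Lemma \ref{lem:step}(d) and the Riesz--Thorin theorem, $\cF^\top$ has norm at most $C(\eta_\alpha+\kappa^{2/3})^{2/q}$ on $L^q$. Therefore, for $s\le t$,
\[
a_s\le(\log N)^CL^{-1/2}+C\sum_{\alpha\le s}\frac{(\eta_\alpha+\kappa^{2/3})^{2/q}}{\ell_\alpha}\,a_{\alpha-1}.
\]
The coefficients have a bounded sum, so $a_s\preceq L^{-1/2}$ by Gronwall's inequality. Since $\#\cX=N^b$, we get $|G_s(y,y)-g|\preceq L^{-1/2+\nu/2}$ for all $y\notin\cB_s$.

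It follows that $\|\Delta_\alpha\|\preceq L^{-1/2+\nu/2}$ for $\alpha\le t$. By Lemma \ref{lem:step}(c) and \eqref{eq:S2}, the same bound holds for $|S_s(x,y)|$, for all $x,y$ and $s\le t$.

\medskip\noindent{\bf Step 5: the large jumps.}
Put $\Xi_s=|G_s-\Lambda_s|$. We subtract \eqref{eq:Lambda} from \eqref{eq:split}. All entries and all inverse denominators are bounded, so
\[
\Xi_s(x,y)\le|S_s(x,y)|+C\sum_\alpha\big[\Xi_{\alpha-1}(x,Y_\alpha)+\Xi_{\alpha-1}(Y_\alpha,y)+\Xi_{\alpha-1}(Y_\alpha,Y_\alpha)+1/L\big].
\]
The sum runs over the $\alpha\le s$ with $Y_\alpha\sim_{\alpha-1}x$ or $Y_\alpha\sim_{\alpha-1}y$. By \eqref{eq:depth}, induction on $\#(\cC_s(x)\cup\cC_s(y))\le2j_0$ gives $\Xi_t\preceq L^{-1/2+\nu/2}$. This implies the first bound in \eqref{eq:Omega}, so $\Omega_t$ holds.
\end{proof}

\subsection{Gaussian moments on a mesoscopic window}

\begin{proposition}\label{Prop-meso}
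Fix $p\ge1$, $E\in(\lambda_-,\lambda_+)$ and $0<\epsilon\le\delta/(100p)$. Let $L=N^\epsilon$ and $\Gamma=\Im(M-E-iL/N)^{-1}$. Then
\[
\bE\,\big\|(\Gamma^{1/2})^{\otimes p}\,\Theta_p\,(\Gamma^{1/2})^{\otimes p}\big\|_\HS^2\le CL^{-p-1/4}.
\]
\end{proposition}

\begin{proof}
We use the flow that ends at $z=E+iL/N$, with $\nu=1/(100p)$ and $D$ large. Then $\tau\le L^{-10p}$, and $\Omega_m^c$ is negligible because $\|\Gamma\|\le N$. Let $\mathfrak m_j$ be the $2j$-th absolute moment of a standard Gaussian, namely $(2j-1)!!$ for $\beta=1$ and $j!$ for $\beta=2$. Expanding the square, we find that the squared norm equals
\begin{equation}\label{eq:frame}
\iint|\Gamma(x,y)|^{2p}dx\,dy-\frac{2\mathfrak m_p}{N^p}\int(x^*\Gamma^2x)^pdx+\frac{\mathfrak m_p}{N^p}\bE_\gamma(\gamma^*\Gamma^2\gamma)^p .
\end{equation}

Put $\sigma^2=\Im g/(2L)$. We have $2\langle\Gamma^2\rangle=\Im\langle G_m\rangle/\eta_m-\Re\langle G_m^2\rangle$ and $\langle G_m^2\rangle=\iint\cL_m^\top+O(1)$. By \eqref{eq:K}, \eqref{eq:Omega} and \eqref{eq:local}, on $\Omega_m$,
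\[
\langle\Gamma^2\rangle/N=\sigma^2(1+O(L^{-1/4})).
\]
Since $\|\Gamma^2\|/\Tr\Gamma^2\le C/L$, we also have $\bE_\gamma(\gamma^*\Gamma^2\gamma)^p=\langle\Gamma^2\rangle^p(1+O(1/L))$. By Jensen's inequality, the last two terms of \eqref{eq:frame} add up to at most $-\mathfrak m_p\sigma^{2p}+CL^{-p-1/4}$. It remains to prove that
\begin{equation}\label{eq:CLT}
\bE\iint|\Gamma(x,y)|^{2p}dx\,dy\le\mathfrak m_p\sigma^{2p}+CL^{-p-1/4}.
\end{equation}

Let $\cP_t$ be the set of pairs $(x,y)$ of non-neighbours outside $\cB_t$. Let $Z_t=(\Im G_t)(x,y)$ and
\[
f_t^{(j)}=\bE\Big[\one_{\Omega_t}\iint_{\cP_t}|Z_t|^{2j}\Big].
\]
On $\cP_t$ we have $Z_t=Z_{t-1}+d_t$, where $d_t=(\Im H_t-\Im J'_t)(x,y)$. On $\Omega_{t-1}$ and $\cP_{t-1}$, we have $|Z_{t-1}|\le\kappa$ and $|d_t|\le C\kappa^2$.

Let $v_t=|w|^2(\Im g)^2/(2\ell_t^2)$. We expand $(\Im J)(x,y)=(J(x,y)-\overline{J(y,x)})/2i$ and use \eqref{eq:J'} and Lemma \ref{lem:step}(c), (e). The kernels $H_t$ and $\bE_tJ_t$ have $L^2$ norm at most $C\ell_t^{-3/2}$. In the norm of $L^1(\cP_{t-1})$, we obtain
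\begin{align*}
\|\bE_td_t\|&\le C\kappa\ell_t^{-3/2}+C\tau^6/N,\\
\big\|\bE_t|d_t|^2-v_t\big\|+\one_{\{\beta=2\}}\big\|\bE_td_t^2\big\|&\le C(\eta_t+\kappa^{2/3})\kappa\ell_t^{-3/2}+C\tau^6/N .
\end{align*}
The right-hand sides sum over $t$ to at most $C\kappa^2$ and $C\kappa^{8/3}$, respectively. When $\beta=1$, both $Z_t$ and $d_t$ are real.

Expand $|Z_{t-1}+d_t|^{2j}$ to second order in $d_t$. The remainder is $O(\kappa^{2j-1}|d_t|^2)$. Since $|Z_0|\le C\tau$ on $\cP_0$, we get
\[
f_t^{(j)}\le j\frac{\mathfrak m_j}{\mathfrak m_{j-1}}\sum_{\alpha\le t}v_\alpha f_{\alpha-1}^{(j-1)}+C\kappa^{2j+2/3},\qquad1\le j\le p .
\]
By induction on $j$, it follows that $f_t^{(j)}\le\mathfrak m_j(\sum_{\alpha\le t}v_\alpha)^j+C\kappa^{2j+2/3}$. Now $\sum_{\alpha\le m}v_\alpha\le\sigma^2(1+C/L)$ and $\kappa^{2p+2/3}\le L^{-p-1/4}$. On $\Omega_m$, the pairs outside $\cP_m$ have measure at most $C\tau^5$, and $|Z_m|\le C$ on them. This proves \eqref{eq:CLT}.
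\end{proof}

\subsection{Resampling the last columns}

Fix $E\in(\lambda_-,\lambda_+)$. Let $L_0=N^{\epsilon_0}$ and $L=N^\epsilon$, where $0<\epsilon_0<\epsilon\le\delta/100$. Put $m_1=m-\lceil L\rceil$. Let $\mathscr F$ be the $\sigma$-field generated by $Y_1,\ldots,Y_{m_1}$, and let
\begin{equation}\label{eq:Gamma1}
\Gamma_1=\Im(M_{m_1}-E-iL/N)^{-1}.
\end{equation}

\begin{proposition}\label{Prop-resample}
For every $D$ there is an event $\Omega$, of probability at least $1-N^{-D}$, such that the projection $U=\one_\Omega\one_{[E-L_0/N,\,E+L_0/N]}(M)$ has the following properties.
\begin{enumerate}
\item[(a)] $\Tr U\le CL_0$, and $N\|Uy\|^2\le CL_0$ for all $y\in\cX$.
\item[(b)] $\bE[U\mid\mathscr F]\le C(L_0/N)\Gamma_1$.
\item[(c)] For each fixed $j$ and every $\mathscr F$-measurable operator $T$ on $(\bC^N)^{\otimes j}$,
\[
\bE\big[\|U^{\otimes j}TU^{\otimes j}\|_\HS^2\mid\mathscr F\big]\preceq(L_0^2/L)^j\,\|T\|_\HS^2 .
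\]
\end{enumerate}
\end{proposition}

\begin{proof}
For each integer $r\ge0$ with $2^rL_0\le N$, consider the flow that ends at $E+i2^rL_0/N$, and mark its objects by a superscript $(r)$. Apply Proposition \ref{Prop-local} with $L_0$ in place of $L$ and $\kappa=L_0^{-2/5}$. Put $\hat\Omega_t=\bigcap_r\Omega_t^{(r)}$ and $\Omega=\hat\Omega_m$. Objects without a superscript refer to $r=0$.

Since $U\le(2L_0/N)\Im G_m$, part (a) follows from \eqref{eq:local}. On $\hat\Omega_{t-1}$, Lemma \ref{lem:step}(c) gives
\[
\bE_t\Im G_t\le(1+C\kappa/\ell_t)\Im G_{t-1}.
\]
Since $\Im G_{m_1}\le C\Gamma_1$, part (b) follows by iteration.

For (c), we first prove that for each fixed integer $q\ge2$ and every deterministic matrix $B\ge0$,
\begin{equation}\label{eq:deloc}
\bE\big[(\Tr BU)^q\mid\mathscr F\big]\preceq(L_0\Tr B/L)^q .
\end{equation}
Let $A_t=I+\sum_r\Im G_t^{(r)}$ and $F_t=\Tr BA_t$. For real $\lambda$, the distance $|\lambda-z_t^{(r)}|$ is comparable to $|\lambda-E|+\eta_t^{(r)}$. Moreover, $N\eta_t^{(r)}$ is comparable to $2^rL_0+m-t$. Hence $|G_t^{(r)}|\le C|G_t|$. Choosing $r$ according to $|\lambda-E|$, we also get $|G_t|\le CA_t$.

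We work on $\hat\Omega_{t-1}$ and write $G=G_{t-1}$, $F=F_{t-1}$ and $F_t=F(1+W)$. Note that $\Tr(B|R^{(r)}|^2)\le CF/\eta$. By Lemma \ref{lem:step},
\[
|\bE_tW|\preceq\kappa/\ell,\qquad|W|\preceq1/\ell+\sum_S\|SY_t\|^2/F,
\]
where $S$ runs over the $O(\log N)$ matrices $B^{1/2}R^{(r)}$ and $B^{1/2}R^{(r)*}$. Each of them satisfies $\|S|G|^{-1/2}\|_\HS^2\le CF$.

Let $P_0$ be the spectral projection of $M_{t-1}$ on which $|G|\ge\kappa^{1/5}/\eta$. Put
\[
X_0=\|SP_0Y_t\|^2/F,\qquad X_1=\|S(1-P_0)Y_t\|^2/F .
\]
Both are at most $CY_t^*|G|Y_t\le C\log N$. Also $\bE_tX_0\le C/\ell$ and $\bE_tX_1\le C\kappa^{1/5}/\ell$. On the range of $P_0$ we have $|G|\le C\kappa^{-1/5}\Im G$. Therefore
\[
\bE_tX_0^3\le C\kappa^{-3/5}\Big\|\int\big((\Im G)^{1/2}uu^*(\Im G)^{1/2}\big)^{\otimes3}du\Big\|\le C\kappa^{2/5}/\ell .
\]
In the last step we used that the norm equals that of the Gram kernel $(\Im G)(x,y)^3$, which is at most $C\kappa/\ell$ by Schur's test and Lemma \ref{lem:step}(b).

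By the Cauchy--Schwarz inequality, $\bE_tX_0^2\le C\kappa^{1/5}/\ell$. Thus $|W|\preceq1$ and $\bE_tW^2\preceq\kappa^{1/5}/\ell$, which gives
\[
\bE_tF_t^q\le(1+\kappa^{1/6}/\ell_t)F_{t-1}^q\qquad\text{on }\hat\Omega_{t-1}.
\]
The product of these factors is bounded. Since $F_{m_1}\preceq(N/L)\Tr B$ and $U\le(2L_0/N)A_m$, we obtain \eqref{eq:deloc}.

Now let $U'$ be a copy of $U$ that is conditionally independent of it given $\mathscr F$. The map $\mathcal U:T\mapsto U^{\otimes j}TU^{\otimes j}$ is an orthogonal projection for the Hilbert--Schmidt inner product. So the left-hand side in (c) is at most $\|\bE[\mathcal U\mid\mathscr F]\|\,\|T\|_\HS^2$. Finally,
\[
\|\bE[\mathcal U\mid\mathscr F]\|^2\le\Tr\big(\bE[\mathcal U\mid\mathscr F]^2\big)=\bE\big[(\Tr UU')^{2j}\mid\mathscr F\big]\preceq(L_0^2/L)^{2j},
\]
by (a) and \eqref{eq:deloc} with $B=U'$.
\end{proof}

\section{Convergence of local statistics}\label{sec:conv}

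\subsection{Proof of Theorem \ref{Thm-vector}}

Choose $L=N^{\delta/(200p)}$, $K=L^{1/(100p)}$ and $L_0=K^{1/(10p)}$. Let $U$ be as in Proposition \ref{Prop-resample}, with $D$ large. Let $P$ be the spectral projection of $M_{m_1}$ onto $[E-KL/N,E+KL/N]$, and put $T_j=N^jP^{\otimes j}\Theta_jP^{\otimes j}$.

On the range of $P$, the matrix \eqref{eq:Gamma1} is at least $N/(2K^2L)$. Proposition \ref{Prop-meso}, applied to $M_{m_1}$, therefore gives $\bE\|T_j\|_\HS^2\le CK^{4j}L^{j-1/4}$ for $j\le2p$. By Proposition \ref{Prop-resample}(c),
\begin{equation}\label{eq:UTU}
\bE\|U^{\otimes j}T_jU^{\otimes j}\|_\HS^2\preceq(K^4L_0^2)^jL^{-1/4}\le L^{-1/8},\qquad j\le2p .
\end{equation}

It remains to remove $P$. Let $Y$ be independent of $M$, and put $\zeta=\sqrt N\,UY$ and $\tilde\zeta=\sqrt N\,UPY$. We have
\[
(1-P)\Gamma_1\le\frac2K\Im(M_{m_1}-E-iKL/N)^{-1}.
\]
Hence \eqref{eq:local} and Proposition \ref{Prop-resample}(b) give
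\[
\bE\|\zeta-\tilde\zeta\|^2\le2\,\bE\Tr U(1-P)\le CL_0/K .
\]
By Proposition \ref{Prop-resample}(a), $\|\zeta\|^2\le CL_0$, and $U$ has rank at most $CL_0$. Taking the trace in \eqref{eq:UTU}, we also get $\bE\|\tilde\zeta\|^{2j}\le CL_0^j$ for $j\le2p$. By telescoping and the Cauchy--Schwarz inequality,
\[
\bE\big\|(\zeta\zeta^*)^{\otimes p}-(\tilde\zeta\tilde\zeta^*)^{\otimes p}\big\|_\HS\le2p\,\bE\big[\|\zeta-\tilde\zeta\|(\|\zeta\|+\|\tilde\zeta\|)^{2p-1}\big]\le CL_0^pK^{-1/2}.
\]
The same bound holds with $\gamma$ in place of $Y$. Together with \eqref{eq:UTU}, this gives
\[
\bE\|N^pU^{\otimes p}\Theta_pU^{\otimes p}\|_\HS\le L_0^{-2}.
\]
The event $\Omega^c$ contributes $O(N^{p-D})$. The theorem follows with $N^{\epsilon_p}=L_0$. \qed

\subsection{Proof of Theorem \ref{Thm-main}}

A Nevanlinna function is a holomorphic map from $\bC_+$ to its closure. We extend it to the lower half-plane by reflection. It is \emph{particle-generated} if the measure in its Nevanlinna representation is a locally finite sum of unit masses. A locally uniform limit of such functions is particle-generated, and the measures converge vaguely \cite[Lemma 2.1]{BH}.

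\begin{theorem}[Bourgade and Huang {\cite[Theorem 1.5]{BH}}]\label{Thm-BH}
Let $\beta>0$ be rational, and let $s$ be a random particle-generated Nevanlinna function whose values have moments of all orders. Suppose that for all $r\ge1$ and $\omega_1,\ldots,\omega_r\in\bC\setminus\bR$,
\[
\bE\Big[\Big(s(\omega_1)^2+1+\frac{2-\beta}\beta s'(\omega_1)\Big)\Phi\Big]+\frac2\beta\sum_{a=2}^r\bE\Big[\partial_{\omega_a}\Big(\frac{s(\omega_1)-s(\omega_a)}{\omega_1-\omega_a}\Big)\Phi_a\Big]=0,
\]
where $\Phi=\prod_{a=2}^rs(\omega_a)$ and $\Phi_a$ is the same product without the factor $s(\omega_a)$. Then the poles of $s$ form the $\Sine_\beta$ process of intensity $1/\pi$.
\end{theorem}

Fix $E\in(\lambda_-,\lambda_+)$, and define $g_0\in\bC_+$ by the polynomial identity
\begin{equation}\label{eq:g0}
(1+Ex)(1+x)-cx=E(x-g_0)(x-\bar g_0).
\end{equation}
Then $\Im g_0=\pi\rho(E)$. Let $\gamma$ be independent of $M$. With $z=E+\omega/N$, put
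\begin{align*}
s(\omega)&=\langle(M-z)^{-1}\rangle,&Q_\alpha(\omega)&=Y_\alpha^*(M-Y_\alpha Y_\alpha^*-z)^{-1}Y_\alpha,\\
s_0(\omega)&=\langle(M_{m-1}-z)^{-1}\rangle,&\tilde Q(\omega)&=\gamma^*(M_{m-1}-z)^{-1}\gamma ,
\end{align*}
and $Q=Q_m$. The rank-one resolvent formula gives
\begin{equation}\label{eq:exact}
s=s_0-\frac{Q'}{1+Q},\qquad|s-s_0|\le\frac1{|\Im\omega|},\qquad1+zs=\frac1N\sum_{\alpha=1}^m\frac{Q_\alpha}{1+Q_\alpha}.
\end{equation}

Let $u_j$ be orthonormal eigenvectors of $M_{m-1}$, chosen real if $\beta=1$. Write their eigenvalues as $E+a_j/N$, and put $\chi_j=N|u_j^*Y_m|^2-1$. Then
\[
Q(\omega)-s_0(\omega)=\sum_j\frac{\chi_j}{a_j-\omega}.
\]
The same formula holds for $\tilde Q$, with variables $\tilde\chi_j$ that are i.i.d.\ and independent of $M_{m-1}$.

Fix an even $p$, and let $L=N^\epsilon$ with $\epsilon$ sufficiently small in terms of $p$. Let $|\omega|\le L$ and $\Im\omega\ge1/C$. Put $\phi_j=(a_j-\omega)^{-1}-(a_j-iL)^{-1}$, so that $|\phi_j|\le2/|a_j-\omega|$. We claim that
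\begin{equation}\label{eq:near}
Q(\omega)-s_0(\omega)=\sum_{|a_j|\le L^2}\phi_j\chi_j+\mathcal R,\qquad\bE|\mathcal R|^p\le CL^{-2p/5}.
\end{equation}
Indeed, $|\phi_j|\le CL/a_j^2$ when $|a_j|>L^2$, and so
\[
|\mathcal R|\le|Q(iL)-s_0(iL)|+\frac CL\Im\big(Q(iL^2)+s_0(iL^2)\big).
\]
The claim follows from \eqref{eq:local} for $M_{m-1}$, with $\nu=1/10$.

Next, let $b_j$ be bounded coefficients that depend on $M_{m-1}$. Then
\begin{equation}\label{eq:Khin}
\bE_m\Big|\sum_{|a_j|\le L^2}b_j\chi_j\Big|^p\le C\Big(\sum_j|b_j|^2\Big)^{p/2}+\mathcal R',\qquad\mathcal R'\ge0,\quad\bE\mathcal R'\le L^{-p}.
\end{equation}
For the $\tilde\chi_j$ this holds with $\mathcal R'=0$. By \eqref{eq:local}, the sum has at most $CL^2$ terms outside an event of probability $N^{-D}$. We expand the power and apply Theorem \ref{Thm-vector} to $M_{m-1}$. The expected error is at most $CL^{2p}\max_{j\le p}N^{-\epsilon_j}+CN^{p-D}$, which proves \eqref{eq:Khin}.

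\begin{lemma}\label{lem:tight}
On each compact subset of $\bC_+$, the supremum of
\[
|s|+|Q|+|\tilde Q|+|1+Q|^{-1}+|1+\tilde Q|^{-1}
\]
has moments of every order that are bounded uniformly in $N$. Moreover, $\Im s(iA)/A\to0$ in probability as first $N\to\infty$ and then $A\to\infty$.
\end{lemma}

\begin{proof}
Let $p\ge20$ and $\cS=\{2^{-j}L:j\ge0\}\cap[1,L]$. Define
\[
T_\alpha=1+\max_{\ell\in\cS}\frac{\ell^{1/4}|Q_\alpha(i\ell)-s(i\ell)|}{(1+\Im s(i\ell))^{1/2}},\qquad T=\frac1m\sum_{\alpha=1}^mT_\alpha^5,
\]
and define $\tilde T$ like $T_\alpha$, with $\tilde Q$ in place of $Q_\alpha$. Since $\sum_j|a_j-i\ell|^{-2}=\Im s_0(i\ell)/\ell$, the bounds \eqref{eq:near} and \eqref{eq:Khin} and exchangeability give $\bE T_\alpha^p+\bE\tilde T^p\le C$.

Let $\mathcal G$ be the event that $|s(iL)-g_0|\le\Im g_0/4$, and that $\tilde Q(iL)$ and all the $Q_\alpha(iL)$ lie in a suitable fixed compact subset of $\bC_+$. By \eqref{eq:local} and Gaussian concentration, $\bP(\mathcal G^c)\le N^{-D}$. We claim that there is a constant $C_1$ such that, on $\mathcal G$,
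\begin{equation}\label{eq:boot}
|s(i\ell)-g_0|\le\Im g_0/4\qquad\text{for all }\ell\in\cS\text{ with }\ell\ge C_1T^4 .
\end{equation}

Suppose that the bound holds at all scales of $\cS$ larger than $\ell$. By the Schwarz--Pick lemma, $s(i\ell)$ lies in a fixed compact subset of $\bC_+$. Hence $|Q_\alpha-s|\le CT_\alpha(\ell')^{-1/4}$ at $i\ell'$, for all $\ell'\ge\ell$ in $\cS$.

Let $\ell_\alpha$ be the smallest scale in $\cS$ that is at least $\max(\ell,C_2T_\alpha^4)$, or $L$ if there is none. If $C_2$ is large, then $\Im Q_\alpha(i\ell_\alpha)\ge1/C$. Since $\Im Q_\alpha(i\ell')/\ell'$ decreases in $\ell'$, we get $\Im Q_\alpha(i\ell)\ge1/(CT_\alpha^4)$. At $\omega=i\ell$ we therefore have
\[
\Big|\frac{Q_\alpha}{1+Q_\alpha}-\frac s{1+s}\Big|\le CT_\alpha^5\ell^{-1/4}.
\]
By \eqref{eq:g0} and \eqref{eq:exact}, $|s-g_0||s-\bar g_0|\le CT\ell^{-1/4}+o(1)$. Since $|s-\bar g_0|\ge\Im g_0$, this proves \eqref{eq:boot}.

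Thus on $\mathcal G$ there is a scale $\ell_*\le C(T+T_m+\tilde T)^4$ in $\cS$ at which $s$, $Q$ and $\tilde Q$ all take values in a fixed compact subset of $\bC_+$. By the Schwarz--Pick lemma, the supremum in the statement is at most $C\ell_*$, and $\bE\ell_*^{p/20}\le C$.

On $\mathcal G^c$ the supremum is at most $CN(1+\|\gamma\|^2)$, because $(1+Q)^{-1}=1-Y_m^*(M-z)^{-1}Y_m$, and similarly for $\tilde Q$. Since $p$ and $D$ are arbitrary, the first assertion follows. The second follows from \eqref{eq:boot} and the tightness of $T$.
\end{proof}

By Montel's theorem, the pairs $(s_0,Q)$ and $(s_0,\tilde Q)$ are tight for locally uniform convergence.

\begin{lemma}\label{lem:compare}
If both pairs converge in distribution along a subsequence, then their limits have the same law.
\end{lemma}

\begin{proof}
Fix $\omega\in\bC_+$. For $A\ge2|\omega|$, we have $\sum_{|a_j|>A}|\phi_j|^2\le C\Im s_0(iA)/A$. By \eqref{eq:near}, \eqref{eq:Khin} and Lemma \ref{lem:tight},
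\[
Q(\omega)-s_0(\omega)-\sum_{|a_j|\le A}\frac{\chi_j}{a_j-\omega}\longrightarrow0
\]
in probability as first $N\to\infty$ and then $A\to\infty$. The same holds for $\tilde Q$ and the $\tilde\chi_j$.

For fixed $A$, the number of terms is at most $2A\Im s_0(iA)$, so it is tight. By Theorem \ref{Thm-vector}, the joint moments of these $\chi_j$ given $M_{m-1}$ converge in probability to those of the $\tilde\chi_j$. The latter moments determine the law. Hence the two limits have the same finite-dimensional distributions.
\end{proof}

We now derive the loop equations. Let $\tilde G=(M_{m-1}+\gamma\gamma^*-z)^{-1}$, and put
\[
\tilde s=\langle\tilde G\rangle=s_0-\frac{\tilde Q'}{1+\tilde Q},\qquad\tilde h=\gamma^*\tilde G\gamma=\frac{\tilde Q}{1+\tilde Q},\qquad h=\frac Q{1+Q}.
\]
Gaussian integration by parts reads $\bE[\bar\gamma_iF]=N^{-1}\bE[\partial_{\gamma_i}F]$. Here $\partial_{\gamma_i}\tilde G=-\tilde G\mathbf e_i\gamma^*\tilde G$ if $\beta=2$, where $\mathbf e_i$ is the $i$-th coordinate vector. If $\beta=1$, the transposed term is added. We take $F=(\tilde G(\omega_1)\gamma)_i\,\tilde\Phi$ with $\tilde\Phi=\prod_{a=2}^r\tilde s(\omega_a)$, and sum over $i$. The result is
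\begin{equation}\label{eq:IBP}
\bE\Big[\Big(\tilde h(1+\tilde s)-\tilde s+\frac{2-\beta}\beta\tilde h'\Big)(\omega_1)\,\tilde\Phi\Big]+\frac2\beta\sum_{a=2}^r\bE\Big[\partial_{\omega_a}\Big(\frac{\tilde h(\omega_1)-\tilde h(\omega_a)}{\omega_1-\omega_a}\Big)\tilde\Phi_a\Big]=0 .
\end{equation}
We used that the derivative of the difference quotient equals $N^{-2}\gamma^*\tilde G(\omega_a)^2\tilde G(\omega_1)\gamma$.

The integrands are continuous functions of $(s_0,\tilde Q)$. They are uniformly integrable by Lemma \ref{lem:tight} and Cauchy's estimates, and so are their versions with $Q$. By Lemma \ref{lem:compare}, equation \eqref{eq:IBP} holds for $(s,h)$ up to an error $o(1)$.

This equation is affine in $h$. By exchangeability and \eqref{eq:exact}, we have $\bE[h\mid M]=(N/m)(1+zs)$. So we may replace $h$ by $(1+Es)/c$, with a further error $o(1)$. Using \eqref{eq:g0} and dividing by $E/c$, we obtain
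\[
\bE\Big[\Big((s-g_0)(s-\bar g_0)+\frac{2-\beta}\beta s'\Big)(\omega_1)\,\Phi\Big]+\frac2\beta\sum_{a=2}^r\bE\Big[\partial_{\omega_a}\Big(\frac{s(\omega_1)-s(\omega_a)}{\omega_1-\omega_a}\Big)\Phi_a\Big]\longrightarrow0 .
\]
By linearity, this also holds when the factors of $\Phi$ and $\Phi_a$ are $s-\Re g_0$. Therefore every subsequential limit of
\[
\omega\longmapsto\frac1{\pi\rho(E)}\Big(s\Big(\frac\omega{\pi\rho(E)}\Big)-\Re g_0\Big)
\]
satisfies the hypotheses of Theorem \ref{Thm-BH}. This function is generated by the points $\pi N\rho(E)(\lambda_j-E)$, so convergence in distribution follows. By Lemma \ref{lem:tight}, the number of points in any bounded interval has bounded moments of every order. Hence the correlation measures converge as well. \qed

\subsection{Proof of Theorem \ref{Thm-tensor}}\label{sec:tensor}

If $\y$ is real, we may assume that $\y\in\bR^n$, after a change of basis and multiplication by a phase. Define
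\[
r_1=\max_{\|A\|_\HS=1}n\Var(\y^*A\y),\qquad r_2=\max_{\|A\|_\HS=1}n\,\bE|\y^\top A\y|^2,\qquad r_3=\max_{\|v\|=1}n\,\bE|v^*\y|^4 .
\]
The kernel $n|x^*y|^2$ defines a positive semidefinite Markov operator for the law of $\y$. As in Subsection \ref{sec:prel}, $r_1$ is its norm on the functions of mean zero, and $r_2$ is the norm of the kernel $n(x^*y)^2$. The corresponding kernels for $Y$ are the $k$-th tensor powers of these. Thus (A1) holds with $r_1$ in place of $1-\delta$, and (A2) holds with $r_2^k$.

For a unit product vector $x$, we have $N\bE|x^*Y|^4\le r_3^k$, and hence $N\bE|x^*Y|^3\le r_3^{k/2}$. By Schur's test for the kernel $(x^*y)^3$, every unit vector $v$ satisfies
\[
\bE|v^*Y|^6\le\|\bE(YY^*)^{\otimes3}\|\le r_3^{k/2}/N,\qquad\text{and so}\qquad\bE|v^*Y|^4\le r_3^{k/4}/N .
\]
By Theorem \ref{Thm-main}, it suffices to show three things: $r_1$ stays away from $1$; so does $r_2$, unless $\y$ is real; and $r_3\le n^{-\delta'}$ for some fixed $\delta'>0$.

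\medskip\noindent{\bf Case (a).}
Each $r_i$ is at most $1$, so we only need to exclude equality.

If $r_3=1$, then $|v^*\y|\in\{0,1\}$ almost surely for some unit vector $v$. This contradicts irreducibility.

If $r_1=1$, then the Markov operator fixes a nonconstant real function $f$, and
\[
\iint|x^*y|^2(f(x)-f(y))^2=0 .
\]
Choose a level set $F=\{f>a\}$ whose probability lies strictly between $0$ and $1$. The matrices $\bE[\one_F\y\y^*]$ and $\bE[\one_{F^c}\y\y^*]$ then have orthogonal ranges. This again contradicts irreducibility.

If $r_2=1$, then there is a symmetric matrix $A\ne0$ with $\bE|\y^\top A\y|^2=\bE\|A\y\|^2$. Equality in the Cauchy--Schwarz inequality gives $A\y=a(\y)\bar\y$ almost surely, for a scalar $a(\y)$. Hence $A^*A\y=|a(\y)|^2\y$, and by irreducibility $A^*A$ is scalar. After scaling, $A$ is symmetric and unitary, so $A=W^\top W$ with $W$ unitary. Then $W\y=a(\y)\overline{W\y}$, which shows that $\y$ is real.

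\medskip\noindent{\bf Case (b).}
For the uniform law on the complex sphere, $r_1=1/(n+1)$ and $r_2=2/(n+1)$. For entries of modulus one, put $\varsigma=|\bE\xi_1^2|$. We have
\[
\y^*A\y-\frac{\Tr A}n=\frac1n\sum_{i\ne j}A_{ij}\bar\xi_i\xi_j,\qquad\y^\top A\y=\frac1n\sum_iA_{ii}\xi_i^2+\frac1n\sum_{i<j}(A_{ij}+A_{ji})\xi_i\xi_j .
\]
Computing second moments gives, for every $n\ge2$,
\begin{equation}\label{eq:r}
r_1\le\frac{1+\varsigma^2}n,\qquad r_2\le\max\Big\{\frac2n,\ \varsigma^2+\frac{1-\varsigma^2}n\Big\}.
\end{equation}
If $\varsigma=1$, then $\xi_1^2$ is constant and $\y$ is real. If $\varsigma<1$, then $r_2$ stays away from $1$ for $n\ge3$. A real vector has $r_2=1$, so $\y$ is not real whenever $r_2<1$. Finally, taking $A=vv^*$ gives $r_3\le r_1+1/n\le3/n$. \qed

\subsection{Proofs of Corollaries \ref{Coro} and \ref{Coro2}}

\begin{proof}[Proof of Corollary \ref{Coro}]
If $\y\in V\cup V^\perp$ almost surely, then the indicator of $V$ is fixed by the Markov operator, so $r_1=1$. By \eqref{eq:r}, $\y$ is therefore irreducible unless $n=2$ and $\varsigma=1$.

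We saw above that $\y$ is real if $\varsigma=1$, and that it is not real if $\varsigma<1$ and $n\ge3$. If $n=2$, then $\y$ equals $(e^{i\varphi},e^{-i\varphi})/\sqrt2$ up to a phase. This vector has real coordinates in the basis $(1,1)/\sqrt2$, $(i,-i)/\sqrt2$. Parts (i) and (ii) now follow from Theorem \ref{Thm-tensor}.

In case (iii), $\y$ is proportional to $(1,1)$ or to $(1,-1)$. So $M$ is a sum of projections onto vectors of one fixed orthonormal basis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro2}]
The reduction of Subsection \ref{sec:prel} and the bound \eqref{eq:local} fail with summable probabilities. By the Borel--Cantelli lemma, the Stieltjes transform of the ESD converges almost surely on a countable dense subset of an open set. This proves the first assertion.

For the second, take $L\le N^{\epsilon/2}$, and apply \eqref{eq:local} at $E+iL/N$ for $E$ in a grid of $\mathcal I$ of mesh $1/N$. With probability tending to one, every unit eigenvector $u$ with eigenvalue in $\mathcal I$ satisfies $|y^*u|^2\le CL/N$ for all $y\in\cX$. By \eqref{eq:list}, it follows that $\bE_Y|Y^*u|^{2p}\le C(L/N)^p$ under the original law of $Y$.

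The operator $\binom{n+p-1}p^k\,\bE(YY^*)^{\otimes p}$ is an orthogonal projection, and it fixes $x^{\otimes p}$ for every unit product vector $x$. Hence
\[
|x^*u|^2\le C\binom{n+p-1}p^{k/p}\frac LN .
\]
For large $p$, the binomial factor is at most $N^{\epsilon/4}$.
\end{proof}

\end{document}
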